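# How Much Branching Replaces a Junction Tree? The Size–Search Trade-off for Optimal Classification Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the size of a mixed-integer formulation for optimal classification trees trades off against the size of its branch-and-bound tree. For fixed depth $D$ and $F$ binary features, the junction-tree linear program (LP) of Tu and Fan has size $O(F^D)$ and needs no branching. We show that, on random data, a formulation of size $F^\beta$ needs $F^{\phi(D-\beta)}$ leaves up to polylogarithmic factors, where $\phi$ is the piecewise linear interpolation of $2^x-1$. The bound holds for every formulation whose constraints do not depend on the labels and that has somewhat fewer integer variables than observations. It allows arbitrary disjunctions and cuts in the integer variables. A contracted junction-tree formulation attains the bound for sample sizes between about $F$ and $F^{\lfloor\beta\rfloor}$. For branching on single split variables, the optimal exponent is $2^{D-\lfloor\beta\rfloor}-1$. At depth five, a formulation of nearly linear size therefore needs about $F^{15}$ leaves, although one LP of size $O(F^5)$ suffices.

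## 1 Introduction

An optimal classification tree (OCT) minimizes training error among all trees of a given depth. A solver that proves optimality with LP bounds has two resources. It can enlarge the formulation to strengthen the bound, or it can branch.

Existing formulations lie at the two extremes. Compact mixed-integer models leave most of the work to branching. The junction-tree LP (JT-LP) of Tu and Fan (2026) is integral but has order $F^D$ variables. We ask what lies between them: if the formulation may have $F^\beta$ inequalities, and both the formulation and the branching rule are chosen as well as possible, how many leaves are needed?

### 1.1 Formulations and Search Lower Bounds

Bertsimas and Dunn (2017) model OCT with observation-indexed routing variables. Aghaei et al. (2024) give a stronger flow formulation and solve it by Benders decomposition. Tu and Fan (2026) index variables by the decisions along a path and obtain the convex hull of feasible trees. They also contract subtrees of depth $h$, after which message passing combines $O(F^{D-h})$ conditional subtree values. In their experiments, JT-LP certifies 84 of 88 settings and the Benders method certifies two.

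Lower bounds for branch-and-bound usually concern a specified formulation. They are known for variable branching (Jeroslow 1974) and for general disjunctions (Dadush and Tiwari 2020, Dey et al. 2023, Gläser and Pfetsch 2024). Basu et al. (2023) and Cheng and Basu (2026) use the fact that search effort multiplies across independent blocks. The same effect separates OR search from AND/OR search in graphical models (Dechter and Mateescu 2007). Closest in motivation, Dey and Shah (2022) prove an exponential bound for a lot-sizing formulation, although dynamic programming solves that problem efficiently.

A second line of work treats all formulations of a given size. Brown-Cohen and Raghavendra (2020) obtain LP size bounds on random instances, and Pelleriti and Pokutta (2026) obtain exponential bounds for approximate linear and semidefinite formulations. These results concern a single relaxation. Cevallos et al. (2018) transfer LP size bounds to mixed-integer formulations by converting such a formulation into one larger LP.

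### 1.2 Discussion

Neither approach answers our question. A bound for one formulation leaves open that a better one of similar size exists. An argument that merges the leaves into one LP cannot force the product of size and leaves above the size of an exact LP, which here is $O(F^D)$. We need bounds as large as $F^{2^{D-1}-1}$. They must also hold when the search tree is chosen after the labels are known.

### 1.3 Proposed Approach and Contributions

We measure a leaf by the number of junction-tree columns that its trees use. This gives three contributions. To our knowledge, they include the first formulation-independent branch-and-bound lower bounds for OCT.

First, we show that on random data an LP with $R$ inequalities cannot prune a leaf that uses substantially more than $R$ columns. This holds for all leaves at once, with no limit on the depth or coefficients of the disjunctions.

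Second, we convert this into lower bounds on the number of leaves, for general branching and for variable branching. For compact formulations the bounds are doubly exponential in $D$.

Third, we construct formulations that attain both exponents. Branching on subsets of features suffices, so general disjunctions do not improve the exponent.

Section 2 states the model and the main theorem. Section 3 gives the formulations, Section 4 develops the lower bounds, and Section 5 concludes. Proofs are in the Electronic Companion.

## 2 Model and Main Result

### 2.1 Problem Setup

There are $n$ observations with features $z_i\in\{0,1\}^F$ and labels $y_i\in\{-1,1\}$. Following Tu and Fan, we name tree positions by binary strings. The internal positions are $\mathcal B=\bigcup_{j<D}\{0,1\}^j$, and the deepest of them form $\mathcal Q=\{0,1\}^{D-1}$. We write $v\prec t$ when $v$ is a strict ancestor of $t$.

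A tree $T\in\mathcal T$ assigns a feature $f_v$ to each $v\in\mathcal B$ and a label to each position of depth $D$. Observation $i$ moves from $v$ to the child indexed by $z_{if_v}$. Let $p^T\in\{-1,1\}^n$ be the vector of predictions. The loss and the optimum are

$$
J_y(T)=\frac12-\frac{\langle y,p^T\rangle}{2n},\qquad \mathrm{OPT}(y)=\min_{T\in\mathcal T}J_y(T).
$$

We assume $D\ge2$ and $F\ge2^{D+1}$, and we set

$$
N=2^{D-1},\qquad \tau=\sqrt{6D\ln F},\qquad L=32N\tau,\qquad m=\lfloor F/2^D\rfloor .
$$

For fixed $D$ we have $L=O(\sqrt{\ln F})$ and $m=\Theta(F)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln F$.

For a set $U$ of features, define the parity vector $\chi_U(i)=\prod_{f\in U}(-1)^{z_{if}}$. The feature matrix is *incoherent* if

$$
|\langle\chi_U,\chi_V\rangle|\le\tau\sqrt n\qquad\text{for all distinct }U,V\text{ of size at most }D. \tag{1}
$$

The inner product depends only on the symmetric difference of $U$ and $V$, which takes at most $F^{2D}$ values. By Hoeffding's inequality, a uniformly random matrix is incoherent with probability at least $1-2F^{-D}$.

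### 2.2 Formulations and Certificates

We add integer variables to the LP model of Braun et al. (2019).

**Definition 1 (Formulation).** A formulation of size $R$ consists of:

- a polyhedron $P$ with at most $R$ inequalities and any number of variables and equations;
- a point $\xi^T\in P$ for each tree $T$;
- an affine function $c_y$ for each labeling $y$, with $c_y(\xi^T)=J_y(T)$ for all $T$;
- a subvector $b(\xi)\in\mathbb R^k$ of integer variables, with $b^T:=b(\xi^T)$ integral for all $T$.

All of these may depend arbitrarily on the feature matrix. Only $c_y$ may depend on the labels. For convenience, $b$ includes one coordinate fixed to $1$.

Some restriction on the use of labels is necessary, since the single inequality $c_y\ge\mathrm{OPT}(y)$ would otherwise close the gap.

**Definition 2 (Certificate).** A convex set $C\subseteq\mathbb R^k$ is a *pruned leaf* for $y$ if

$$
c_y(\xi)\ge\mathrm{OPT}(y)-n^{-1/2}\qquad\text{for all }\xi\in P\text{ with }b(\xi)\in C.
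$$

A *certificate* is a family of pruned leaves that covers every $b^T$.

A completed branch-and-bound run with gap tolerance at most $n^{-1/2}$ yields a certificate. The run may use any valid disjunctions and any valid cuts in the integer variables, chosen with full knowledge of $y$. A region discarded by reduced-cost fixing counts as a leaf.

The usual integer variables are the *action variables*: the indicators $b_{vf}$ of $f_v=f$ and the indicators of the terminal labels. *Variable branching* fixes one action variable to $0$ or $1$. *Subset branching* fixes a sum $\sum_{f\in S}b_{vf}$ to $0$ or $1$.

**Remark 1 (Flow formulations).** The model of Aghaei et al. (2024) has a block of flow variables for each observation, and that block depends on the observation's label. Include the blocks for both labels, and let $c_y$ use the appropriate one. Unused blocks admit zero flow, so the LP bounds do not change. With continuous flows, this is a formulation of size $O(2^D(n+F))$. Our lower bounds apply to it and to its Benders reformulation, whose cuts it implies.

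### 2.3 The Trade-off

Define $\phi(x)=0$ for $x\le0$, and

$$
\phi(x)=2^{\lfloor x\rfloor}\bigl(1+x-\lfloor x\rfloor\bigr)-1\qquad\text{for }x\ge0.
$$

**Theorem 1 (Size–search trade-off).** Fix $D\ge2$ and $\beta\in[1,D)$, and put $h=\lfloor\beta\rfloor$. Let $F\to\infty$ with $L^{10}F\le n=\tilde O(F^h)$.

(i) For every feature matrix, some formulation of size $\tilde O(F^\beta)$ is solved for every labeling by subset branching with $O(F^{\phi(D-\beta)})$ leaves. Some formulation of this size is solved by variable branching with $F^{2^{D-h}-1}$ leaves. Both have $k\le n/L^8$.

(ii) Fix an incoherent feature matrix and any formulation of size $\tilde O(F^\beta)$ with $k\le n/L^8$. For uniformly random labels, the following hold with probability at least $1-2F^{-D}$. Every certificate has $\tilde\Omega(F^{\phi(D-\beta)})$ leaves, and every certificate obtained by variable branching has $\Omega(F^{2^{D-h}-1})$ leaves.

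Table 1 compares these exponents with message passing at private depth $h$, where each conditional subtree problem is an LP of size $O(F^h)$. For integral $\beta$, message passing solves order $F^{D-\beta}$ such LPs, whereas branching needs about $F^{2^{D-\beta}-1}$.

**Table 1.** Exponents of $F$ at depth $D=5$.

| Formulation size $\beta$ | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 4.5 |
|---|---|---|---|---|---|---|---|---|
| Leaves, variable branching | 15 | 15 | 7 | 7 | 3 | 3 | 1 | 1 |
| Leaves, best branching | 15 | 11 | 7 | 5 | 3 | 2 | 1 | 0.5 |
| Subtree problems, message passing | 4 | 4 | 3 | 3 | 2 | 2 | 1 | 1 |

The product of size and leaves has exponent $\beta+\phi(D-\beta)$. This equals $D$ for $\beta\ge D-1$ and exceeds $D$ otherwise. Branching can thus replace one level of the junction tree without increasing this exponent, but no more.

## 3 A Contracted Formulation

We keep an exact description of the bottom $h$ levels and disaggregate the next level only in part. The remaining decisions are left to branching.

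Let $P_h$ be the JT-LP polytope for complete trees of depth $h$. It is defined by equations and $2^{h+1}F^h$ nonnegative variables. By Tu and Fan (2026, Theorem 1), it is the convex hull of the configuration vectors $x^S$ of such trees $S$. The action variables of $S$ are a linear function $\operatorname{act}(x^S)$. So are its predictions $\pi(x^S)=p^S$ on all $n$ observations, because a configuration determines which observations reach its terminal positions. For $\eta\ge0$, the set $\eta P_h$ is described by changing the right-hand sides of the normalization equations to $\eta$.

Fix $1\le h\le D-1$ and $1\le s\le F$, and put $a=D-h-1$. Arrange the features in a grid with $s$ columns $\mathcal G_1,\dots,\mathcal G_s$ and $\lceil F/s\rceil$ rows. The action variables are nonnegative and sum to one at each position. For every $t\in\{0,1\}^a$, column $j$, branch $e\in\{0,1\}$, and observation $i$, impose

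$$
x^{tje}\in\eta_{tj}P_h,\qquad \eta_{tj}=\sum_{f\in\mathcal G_j}b_{tf}, \tag{2a}
$$

$$
\bigl|u^{tj}_i-\pi_i(x^{tje})\bigr|\le2\sum_{f\in\mathcal G_j:\ z_{if}\ne e}b_{tf}, \tag{2b}
$$

$$
\Bigl|p_i-\sum_j u^{tj}_i\Bigr|\le2\sum_{v\prec t}\ \sum_{f:\ z_{if}\ne t_{|v|+1}}b_{vf}. \tag{2c}
$$

The action variables of the subtree rooted at $te$ are set equal to $\sum_j\operatorname{act}(x^{tje})$. The objective is $c_y=\frac12-\langle y,p\rangle/(2n)$.

The formulation distinguishes the column of the feature at $t$, and branching selects its row. Together they identify the feature, which makes (2b) exact.

**Proposition 1 (Exactness after branching).** System (2) is a formulation of size $O(2^Ds(F^h+n))$. Fix the feature at every position of depth less than $a$, and restrict each position of depth $a$ to one grid row. The resulting LP has value at least $\mathrm{OPT}(y)$ for every $y$. Hence subset branching gives a certificate with $F^{2^a-1}\lceil F/s\rceil^{2^a}$ leaves. For $s=1$, variable branching suffices.

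## 4 Lower Bounds

### 4.1 The Width of a Region

Choose pairwise disjoint sets $\mathcal F_v$ of $m$ features, one for each $v\in\mathcal B$. Let $\mathcal H$ consist of the trees with $f_v\in\mathcal F_v$ that predict $+1$ at $q0$ and $-1$ at $q1$ for every $q\in\mathcal Q$. For $T\in\mathcal H$, the set

$$
U_q(T)=\{f_v:v\preceq q\}
$$

identifies the column that $T$ uses in junction-tree cluster $q$. The *width* of a region $X\subseteq\mathcal H$ is

$$
w(X)=\max_{q\in\mathcal Q}\bigl|\{U_q(T):T\in X\}\bigr|.
$$

A *relaxation of $X$* consists of a polyhedron, points and objectives as in Definition 1, with points $\xi^T$ required only for $T\in X$. Its bound $\mathrm{LB}(y)$ is the infimum of $c_y$ over the polyhedron.

Restricted masters of JT-LP are integral (Tu and Fan 2026, Corollary 1). Every region therefore has a relaxation of size at most $Nw(X)$ with $\mathrm{LB}\ge\mathrm{OPT}$. The next proposition shows that no substantially smaller LP achieves this, except on an exponentially small set of regular labelings.

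Call $y$ *regular* if $|\langle y,\chi_U\rangle|\le\tau\sqrt n$ whenever $|U|\le D$. By Hoeffding's inequality, a uniform labeling is regular with probability at least $1-4F^{-2D}\ge1-F^{-D}$.

**Proposition 2 (Wide regions are not pruned).** Let the feature matrix be incoherent, and let $L^{10}\le n\le R$. Fix a relaxation of size at most $R$ of a region $X$ with $w(X)\ge L^4R$. For uniform $y$,

$$
\Pr\bigl[y\text{ is regular and }\mathrm{LB}(y)\ge\mathrm{OPT}(y)-4n^{-1/2}\bigr]\le4\exp(-2n/L^6).
$$

The proof builds a feasible point as a signed combination of trees. The weights are a degree-one version of pseudo-calibration (Barak et al. 2019, Brown-Cohen and Raghavendra 2020). The main additional step is the exponential tail. We separate parities that occur in many trees from those that occur in few. The first kind contributes little to the objective. The second kind yields a large gain from a short displacement of the prediction vector, and concentration of measure makes this gain stable.

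### 4.2 Reduction to Finitely Many Relaxations

Proposition 2 concerns a relaxation fixed in advance, whereas leaves are chosen after $y$ is known. We replace each pruned leaf by a member of a fixed finite family. A pruned leaf can first be enlarged to a halfspace. That halfspace is then rounded in a maximum-volume basis, a device that Rothvoß (2013) uses to count extended formulations.

For a leaf $C$, write $X_C=\{T\in\mathcal H:b^T\in C\}$.

**Proposition 3 (Finite family).** Fix a formulation of size $R$ with $4\le n\le F^D$ and $k\le n$. There is a family of at most $\exp(L^2k)$ relaxations, each of size at most $R+2k+1$, with the following property. For every $y$ and every pruned leaf $C$ with $X_C\neq\varnothing$, some member has a region containing $X_C$ and a bound of at least $\mathrm{OPT}(y)-4n^{-1/2}$.

### 4.3 Counting Leaves

A union bound now shows that every pruned leaf has small width. To have small width, a leaf must restrict every path of the classification tree. An entropy argument shows that it loses the fewest trees by restricting the top levels, where one decision serves many paths. Fixing $x$ levels takes $2^x-1$ decisions, which accounts for the function $\phi$.

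**Theorem 2 (Leaf bounds).** Let the feature matrix be incoherent, and let $L^{10}\le n\le R$. Fix a formulation of size at most $R$ with $k\le n/L^8$, and put $W=2L^4R$. With probability at least $1-2F^{-D}$ over uniform $y$, all of the following hold.

(i) Every pruned leaf $C$ has $w(X_C)<W$.

(ii) Every certificate has at least $m^{\phi(D-\log_mW)}$ leaves.

(iii) If an integer $h<D$ satisfies $(m/2)^{h+1}\ge W$, then every certificate obtained by variable branching has at least $\lfloor m/2\rfloor^{2^{D-h}-1}$ leaves.

Theorem 2 does not require the depth to be fixed.

**Corollary 1 (Logarithmic depth).** Let $D=\lfloor\frac1{20}\log_2F\rfloor$ and $n=F^2$, with uniformly random features and labels. For each formulation of size $F^{O(1)}$ with $k\le F^{3/2}$, with probability $1-o(1)$, every certificate has $\exp(\Omega(F^{1/20}))$ leaves. JT-LP has size $F^{O(\log F)}$.

**Remark 2 (Extensions).** The lower bounds use only the trees in $\mathcal H$ and the depth limit. They therefore remain valid when early stopping is allowed or repeated features are prohibited. The proofs of Theorem 2(i) and (ii) also apply to any search whose leaf LPs have size at most $R$ and come from a label-independent family of at most $\exp(n/L^6)$ relaxations. This covers different formulations at different nodes. It also covers branching on up to $R$ binary variables, including routing variables, to depth $n/(L^6\ln(2R+1))$.

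## 5 Conclusion

The size of an OCT formulation determines how much search it needs on random data. With $F^\beta$ inequalities, the optimal exponent of the number of leaves is $\phi(D-\beta)$ for general branching and $2^{D-\lfloor\beta\rfloor}-1$ for variable branching. Message passing optimizes different subtrees separately, whereas the leaves of a search tree must cover their combinations. Within our model, no choice of a small formulation removes this difference.

The results are asymptotic, have large constants, and concern labels without signal. They do not predict runtimes on benchmark data. They also do not cover unlimited branching on observation-indexed binary variables, or unlimited label-dependent cuts in the continuous variables. These cases, and the trade-off for labels generated by a tree with noise, remain open.

---

# Electronic Companion

## EC.1 Proof for the Contracted Formulation

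**Proof of Proposition 1.** The variables $x^{tje}$ contribute $2^{D+1}sF^h$ inequalities. Constraints (2b) and (2c) contribute $O(2^asn)$, and the action variables contribute $O(2^DF)$.

*Representation of trees.* Given $T$, take its action variables and $p=p^T$. For the column $j$ containing $f_t$, let $x^{tje}$ be the configuration vector of the subtree at $te$. Let $u^{tj}$ be the prediction vector of the subtree at $t$ on all observations. For the other columns, set these variables to zero.

Constraint (2b) reads $0\le0$ for the other columns. In every remaining instance of (2b) and (2c), the left side is at most $2$. Either the observation follows the indicated route and both sides vanish, or the right side is at least $2$. The point is therefore feasible, and its objective value is $J_y(T)$.

*Exactness.* Take a feasible point of a restricted LP. If $\eta_{tj}=0$, then $x^{tje}=0$ and $u^{tj}=0$. If $\eta_{tj}>0$, exactly one feature $f\in\mathcal G_j$ has $b_{tf}>0$, since a row meets a column at most once. Taking $e=z_{if}$ in (2b) gives $u_i^{tj}=\pi_i(x^{tje})$.

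Write $x^{tj0}/\eta_{tj}$ and $x^{tj1}/\eta_{tj}$ as convex combinations of depth-$h$ trees. Sample one tree from each and join them by a split on $f$. The expected prediction vector is $u^{tj}/\eta_{tj}$. Choosing $j$ with probability $\eta_{tj}$ shows that $\sum_ju^{tj}$ is the expected prediction vector of a random subtree at $t$.

Attach these random subtrees to the fixed upper levels. For the position $t$ reached by observation $i$, constraint (2c) gives $p_i=\sum_ju_i^{tj}$. Thus $p\in\operatorname{conv}\{p^T:T\in\mathcal T\}$, and $c_y\ge\mathrm{OPT}(y)$.

There are $F$ choices at each of the $2^a-1$ upper positions and $\lceil F/s\rceil$ choices at each of the $2^a$ positions of depth $a$. For $s=1$, each row is a single feature. ∎

## EC.2 Proof of the Width Bound

We use the following result of Talagrand (1996, Theorem 6.6). Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and $r$-Lipschitz in the Euclidean norm, and let $y$ be uniform on $\{-1,1\}^n$. Then, for any median and any $\sigma>0$,

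$$
\Pr\bigl[|\Phi(y)-\operatorname{med}\Phi|\ge\sigma\bigr]\le4\exp\bigl(-\sigma^2/(16r^2)\bigr). \tag{EC.1}
$$

**Proof of Proposition 2.** Since $w(X)\le F^D$, we have $R\le F^D$. Put

$$
M=\lfloor L^4R/2\rfloor,\qquad \rho=84N^2\tau,\qquad \theta=\frac{\rho\sqrt n}{4N}=21N\tau\sqrt n,\qquad r=3\rho N^2\tau .
$$

We have $M\ge2^{19}N^4\tau^4R-1$ and $\sqrt n\ge2^{25}N^5\tau^5$. It follows that

$$
M\ge64\rho^2\tau^2R,\qquad \sqrt n\ge32\rho^2\tau^3\ge2N^2\tau,\qquad n\ge288N^6\tau^2. \tag{EC.2}
$$

*Parity expansions.* The indicator of reaching a terminal position is a product of at most $D$ factors $(1\pm\chi_{\{f\}})/2$. Its parity coefficients have total absolute value at most one. A tree has at most $2N$ terminal positions, so every regular $y$ satisfies

$$
\mathrm{OPT}(y)\ge\frac12-\frac{N\tau}{\sqrt n}. \tag{EC.3}
$$

For $T\in\mathcal H$, with products taken coordinatewise,

$$
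p^T=\sum_{q\in\mathcal Q}\chi_{\{f_q\}}\prod_{v\prec q}\frac{1+(-1)^{q_{|v|+1}}\chi_{\{f_v\}}}{2}=\sum_U\hat p^T_U\chi_U .
$$

The features of $T$ are distinct. Hence exactly $N^2$ sets $U$ occur in this expansion, each with coefficient $\pm1/N$. They include every $U_q(T)$.

*Heavy and light parities.* Choose $q\in\mathcal Q$ and $2M$ trees in $X$ with distinct sets $U_q(T)$. Call a set $U$ *heavy* if it occurs in at least $2MN^2/R$ of these trees, and *light* otherwise. There are at most $R\le M$ heavy sets. We can therefore keep a set $Y$ of $M$ of these trees for which $U_q(T)$ is light. For $T\in Y$, define

$$
\ell^T=\sum_{U\text{ light}}\hat p^T_U\chi_U,\qquad \psi^T=\operatorname{sign}\bigl(\hat p^T_{U_q(T)}\bigr)\,\chi_{U_q(T)}.
$$

By (1) and (EC.2), for distinct $T,T'\in Y$,

$$
\langle\ell^T,\psi^T\rangle\ge\frac nN-N\tau\sqrt n\ge\frac n{2N},\qquad
\|\ell^T\|^2\le n+N^2\tau\sqrt n\le2n,\qquad
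|\langle\psi^T,\psi^{T'}\rangle|\le\tau\sqrt n. \tag{EC.4}
$$

*Test functions.* Consider the following nonnegative functions of $T\in Y$:

- (a) the slack at $\xi^T$ of each inequality of the relaxation;
- (b) $\max\{\hat p^T_U,0\}$ and $\max\{-\hat p^T_U,0\}$ for each heavy $U$;
- (c) $N-\sum_{U\text{ heavy}}|\hat p^T_U|$;
- (d) the constant $1$.

Discard those that vanish on all of $Y$, scale the others to have maximum $1$, and call them *tests*. There are at most $4R$ tests. For a signed measure $\mu$ on $Y$, write $\mu(g)=\sum_T\mu(T)g(T)$. Let $\bar g$ denote the average of $g$ over $Y$.

Define a probability measure $\nu$ on $Y$ as follows. With probability $1/2$, choose a uniform tree. Otherwise, choose a uniform test and take a fixed maximizer of it. Every test $g$ then satisfies

$$
\nu(g)\ge\frac{\bar g}2+\frac1{8R},\qquad\text{and hence}\qquad \nu(g)^2\ge\frac{\bar g^2}4+\frac{\bar g}{8R}. \tag{EC.5}
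$$

*Feasible points.* For $u\in\mathbb R^n$, define a signed measure and a matrix by

$$
\omega_u(T)=\frac{\rho}{M\sqrt n}\langle u,\psi^T\rangle,\qquad
A=\frac{\rho}{M\sqrt n}\sum_{T\in Y}\ell^T(\psi^T)^{\top}.
$$

Thus $Au=\sum_T\omega_u(T)\ell^T$. Call $u$ *admissible* if $|\omega_u(g)|\le\nu(g)/2$ for every test $g$. None of these objects depends on $y$.

Let $u$ be admissible. By (d), $Z=1+\omega_u(1)$ lies in $[1/2,3/2]$. The signed measure $\mu=(\nu+\omega_u)/Z$ has total mass one and is nonnegative on every test. The affine combination $\xi=\sum_T\mu(T)\xi^T$ satisfies the equations of the relaxation, and by (a) it satisfies the inequalities. Its objective value is

$$
c_y(\xi)=\frac12-\frac{\langle y,\tilde p\rangle}{2n},\qquad \tilde p=\sum_T\mu(T)p^T .
$$

Tests (b) and (c) give

$$
\sum_{U\text{ heavy}}\Bigl|\sum_T\mu(T)\hat p^T_U\Bigr|\le\sum_{U\text{ heavy}}\sum_T\mu(T)|\hat p^T_U|\le N .
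$$

For regular $y$, the heavy part of $\tilde p$ therefore contributes at least $-N\tau\sqrt n$ to $\langle y,\tilde p\rangle$. The light part is $Z^{-1}\sum_T\nu(T)\ell^T+Z^{-1}Au$, and its first term contributes at least $-2N\tau\sqrt n$. If $y$ is regular and $\langle y,Au\rangle>\theta/2$, then

$$
\langle y,\tilde p\rangle>\frac\theta3-3N\tau\sqrt n=4N\tau\sqrt n .
$$

By (EC.3) and $N\tau\ge4$, this implies

$$
\mathrm{LB}(y)<\frac12-\frac{2N\tau}{\sqrt n}\le\mathrm{OPT}(y)-\frac4{\sqrt n}. \tag{EC.6}
$$

It remains to bound the probability that no admissible $u$ has $\langle y,Au\rangle>\theta/2$.

*Trace and norm of $A$.* By (EC.4), $\operatorname{tr}A\ge2\theta$. The Frobenius norm satisfies

$$
\|A\|_{\mathrm F}^2=\frac{\rho^2}{M^2n}\sum_{T,T'\in Y}\langle\ell^T,\ell^{T'}\rangle\langle\psi^T,\psi^{T'}\rangle .
$$

At most $M\cdot N^2\cdot2MN^2/R$ ordered pairs share a light set, and these include all pairs with $T=T'$. Each such pair contributes at most $2n^2$ to the sum. By (1), every other pair contributes at most $N^2\tau\sqrt n\cdot\tau\sqrt n$. Using $n\le R$, $N\ge2$, and $\tau^2\ge8$, we obtain

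$$
\|A\|_{\mathrm F}^2\le\rho^2\Bigl(\frac{4N^4n}{R}+N^2\tau^2\Bigr)\le\rho^2N^4\tau^2=\frac{r^2}9. \tag{EC.7}
$$

*The choice $u=y$.* We bound three failure probabilities.

First, $\mathbb E\|Ay\|^2=\|A\|_{\mathrm F}^2$. Markov's inequality gives $\Pr[\|Ay\|>r]\le1/9$.

Second, $\langle y,Ay\rangle$ has mean $\operatorname{tr}A\ge2\theta$ and variance $\sum_{i<j}(A_{ij}+A_{ji})^2\le2\|A\|_{\mathrm F}^2$. Chebyshev's inequality gives

$$
\Pr[\langle y,Ay\rangle<\theta]\le\frac{32N^6\tau^2}{n}\le\frac19 .
$$

Third, for a test $g$ we have $\omega_y(g)=\langle y,d_g\rangle$, where $d_g=\frac{\rho}{M\sqrt n}\sum_Tg(T)\psi^T$. Since $0\le g\le1$, relations (EC.4), (EC.2), and (EC.5) give

$$
\|d_g\|^2\le\rho^2\Bigl(\frac{\bar g}M+\frac{\tau\bar g^2}{\sqrt n}\Bigr)\le\frac1{8\tau^2}\Bigl(\frac{\bar g}{8R}+\frac{\bar g^2}4\Bigr)\le\frac{\nu(g)^2}{8\tau^2}.
$$

Hoeffding's inequality yields $\Pr[|\omega_y(g)|>\nu(g)/2]\le2e^{-\tau^2}=2F^{-6D}$. So $y$ fails to be admissible with probability at most $8RF^{-6D}\le1/9$.

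*Concentration.* Define

$$
\Phi(y)=\sup\{\langle y,Au\rangle:\ u\text{ admissible},\ \|Au\|\le r\}.
$$

The supremum is over a fixed set containing $u=0$, so $\Phi$ is convex and $r$-Lipschitz. The choice $u=y$ shows that $\Pr[\Phi(y)\ge\theta]\ge2/3$. Every median of $\Phi$ is therefore at least $\theta$, and (EC.1) gives

$$
\Pr[\Phi(y)\le\theta/2]\le4\exp\Bigl(-\frac{\theta^2}{64r^2}\Bigr)=4\exp\Bigl(-\frac{n}{9216N^6\tau^2}\Bigr)\le4\exp(-2n/L^6).
$$

Every regular $y$ outside this event satisfies (EC.6). ∎

## EC.3 Proof of the Finite Reduction

**Proof of Proposition 3.** Put $\delta=n^{-1/2}$ and $G=\lceil2k/\delta\rceil$.

*The family.* Consider the nonempty sets $X=\{T\in\mathcal H:g(b^T)\ge0\}$, where $g$ is a linear function on $\mathbb R^k$. Homogeneous halfspaces have VC dimension $k$. By the lemma of Sauer (1972), there are at most $(|\mathcal H|+1)^k$ such sets.

For each $X$, choose $T_1,\dots,T_d\in X$ whose vectors $b^{T_j}$ form a maximum-volume basis of the span of $\{b^T:T\in X\}$. By Cramer's rule, each $T\in X$ has $b^T=\sum_j\alpha^T_jb^{T_j}$ with $\alpha^T\in[-1,1]^d$. For each $\zeta\in\{0,1/G,\dots,1\}^d$, define

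$$
P_{X,\zeta}=\Bigl\{(\xi,\alpha):\ \xi\in P,\ \ b(\xi)=\sum_j\alpha_jb^{T_j},\ \ \alpha\in[-1,1]^d,\ \ \langle\zeta,\alpha\rangle\ge-\delta/2\Bigr\}.
$$

With points $(\xi^T,\alpha^T)$ and objectives $c_y(\xi)$, this is a relaxation of the region $\{T\in X:\langle\zeta,\alpha^T\rangle\ge-\delta/2\}$. Its size is at most $R+2k+1$.

We have $\ln(|\mathcal H|+1)\le2^D\ln F\le N\tau^2$ and $\ln(G+1)\le\ln(3n^{3/2})\le\tau^2$. The family therefore has at most $\exp(2N\tau^2k)\le\exp(L^2k)$ members.

*Replacing a leaf.* Let $C$ be a pruned leaf with $X_C\ne\varnothing$, and put $\gamma=\mathrm{OPT}(y)-2\delta\ge-1$. The polyhedron

$$
K=\{b(\xi):\xi\in P,\ c_y(\xi)\le\gamma\}
$$

is disjoint from $C$, and hence from the polytope $\operatorname{conv}\{b^T:T\in X_C\}$. Some affine function $g$ is therefore positive on this polytope and negative on $K$. If $K$ is empty, take $g=1$. Because $b$ has a constant coordinate, $g$ may be taken linear.

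Let $X=\{T\in\mathcal H:g(b^T)\ge0\}$, which contains $X_C$. Scale $g$ so that its maximum over $X$ is $1$, attained at $T^*$. Choose $\zeta$ with $|\zeta_j-g(b^{T_j})|\le1/G$ for all $j$. For every $\alpha\in[-1,1]^d$,

$$
\Bigl|\langle\zeta,\alpha\rangle-g\Bigl(\sum_j\alpha_jb^{T_j}\Bigr)\Bigr|\le\frac kG\le\frac\delta2 .
$$

Hence the region of $P_{X,\zeta}$ is all of $X$, and every $(\xi,\alpha)\in P_{X,\zeta}$ has $g(b(\xi))\ge-\delta$.

For such a point, $\xi'=(\xi+\delta\xi^{T^*})/(1+\delta)$ lies in $P$ and has $g(b(\xi'))\ge0$. So $b(\xi')\notin K$, which gives $c_y(\xi')>\gamma$. Since $c_y(\xi^{T^*})\le1$,

$$
c_y(\xi)>(1+\delta)\gamma-\delta\ge\gamma-2\delta=\mathrm{OPT}(y)-4\delta .\qquad∎
$$

## EC.4 Proofs of the Leaf Bounds

We first record an inequality for the tree positions. Suppose that numbers $e_v\in[0,1]$, $v\in\mathcal B$, satisfy $\sum_{v\preceq q}e_v\ge x$ for every $q\in\mathcal Q$. Then

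$$
\sum_{v\in\mathcal B}e_v\ge\phi(x). \tag{EC.8}
$$

This is clear for $x\le0$. Otherwise put $a=\lfloor x\rfloor\le D$, and let $\bar e_j$ be the average of $e_v$ over depth $j$. Averaging the hypothesis over $q$ gives $\sum_j\bar e_j\ge x$. Therefore

$$
\sum_ve_v=\sum_j2^j\bar e_j\ge2^a\sum_j\bar e_j-\sum_{j<a}(2^a-2^j)\ge2^a(x-a)+2^a-1=\phi(x).
$$

**Proof of Theorem 2.**

*Width.* If $R>F^D$, part (i) holds for every $y$. Otherwise Proposition 3 applies. It gives at most $\exp(n/L^6)$ relaxations, each of size at most $R+2k+1\le2R$.

Apply Proposition 2, with $2R$ in place of $R$, to each member whose region has width at least $W$. The probability that $y$ is not regular, or that one of these members has bound at least $\mathrm{OPT}(y)-4n^{-1/2}$, is at most

$$
F^{-D}+4\exp(-n/L^6)\le F^{-D}+4\exp(-L^4)\le2F^{-D}.
$$

Width is monotone under inclusion, so (i) holds outside this event. The other two parts follow from (i) deterministically.

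*General branching.* Let $C$ be a pruned leaf with $X_C\ne\varnothing$, and let $T$ be uniform on $X_C$. With entropy taken in base $m$, define

$$
e_v=1-\operatorname{Ent}\bigl(f_v\mid(f_u)_{u\prec v}\bigr)\in[0,1].
$$

The chain rule along a path gives

$$
\sum_{v\preceq q}e_v=D-\operatorname{Ent}(U_q(T))\ge D-\log_mW .
$$

Now apply the chain rule to all positions in order of depth. Dropping the conditioning on non-ancestors cannot decrease entropy, so

$$
\log_m|X_C|\le\sum_{v\in\mathcal B}(1-e_v)\le\log_m|\mathcal H|-\phi(D-\log_mW).
$$

The last step uses (EC.8). The leaves of a certificate cover $\mathcal H$, which proves (ii).

*Variable branching.* We use an adversary argument in the style of Pudlák and Impagliazzo (2000). For each $\kappa\in\{1,\dots,\lfloor m/2\rfloor\}^{\mathcal B}$, walk down the search tree. Maintain sets $S_v$, initially equal to $\mathcal F_v$, such that $\prod_vS_v$ is the set of trees of $\mathcal H$ at the current node.

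If the branching variable is constant on this product, follow its value. Otherwise the variable is $b_{vf}$ with $f\in S_v$ and $|S_v|\ge2$; call this a *query at $v$*. At the $\kappa_v$-th query at $v$, follow $b_{vf}=1$, set $S_v=\{f\}$, and call $v$ *fixed*. At earlier queries, follow $b_{vf}=0$ and delete $f$ from $S_v$.

At the leaf reached, every unfixed position has $|S_v|>m/2$. A path with $h+1$ unfixed positions would give width greater than $(m/2)^{h+1}\ge W$, contrary to (i). Every path therefore has at least $D-h$ fixed positions. Applying (EC.8) to the indicator of being fixed shows that at least $2^{D-h}-1$ positions are fixed.

The leaf determines the walk, and hence determines the fixed positions and their values $\kappa_v$. Each leaf is thus reached by at most a fraction $\lfloor m/2\rfloor^{-(2^{D-h}-1)}$ of the vectors $\kappa$. This proves (iii). ∎

**Proof of Theorem 1.** For (i), apply Proposition 1 with $s=\lceil F^{\beta-h}\rceil$. The size is $\tilde O(F^\beta)$ because $n=\tilde O(F^h)$. With $a=D-h-1$, the number of leaves has exponent

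$$
2^a-1+(1+h-\beta)2^a=\phi(D-\beta).
$$

Taking $s=1$ gives the statement for variable branching. In both cases $k\le2^{D+1}F+1\le LF\le n/L^8$.

For (ii), apply Theorem 2 with $R$ equal to the larger of $n$ and the formulation size. Then $W=\tilde O(F^\beta)$, so $\log_mW\le\beta+O(\ln\ln F/\ln F)$. The function $\phi$ is nondecreasing and Lipschitz on $(-\infty,D]$. Theorem 2(ii) therefore gives $\tilde\Omega(F^{\phi(D-\beta)})$ leaves. Since $\beta<h+1$, the condition $(m/2)^{h+1}\ge W$ holds for large $F$, and Theorem 2(iii) gives the second bound. ∎

**Proof of Corollary 1.** The feature matrix is incoherent with probability at least $1-2F^{-D}$. Here $L=F^{1/20+o(1)}$ and $m=F^{19/20+o(1)}$. For large $F$, we thus have $n\ge L^{10}$ and $k\le F^{3/2}\le n/L^8$. Take $R$ to be the larger of $n$ and the formulation size, so that $\log_mW=O(1)$. Since $\phi(x)\ge2^x-1$, Theorem 2(ii) gives at least $m^{2^{D-O(1)}-1}\ge\exp(\Omega(F^{1/20}))$ leaves. JT-LP has $2^{D+1}F^D=F^{O(\log F)}$ nonnegative variables. ∎
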